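\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}

\title{On the optimal modulus of uniform convexity of the squared distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In 2025, Sipo\c s proved that the squared distance is uniformly convex on bounded subsets of a hyperbolic space with a monotone modulus of uniform convexity $\eta$. We show that the best possible modulus in his theorem is exactly the one for normed spaces of dimension at most two. We also give an explicit modulus of the optimal order, linear instead of quartic in $\eta$, which does not require monotonicity. As applications, we prove that moduli of power type $p$ imply $p$-uniform convexity and that the modulus $\eps^2/8$ characterizes CAT(0) spaces, and we extend the inequalities of Nordlander and Figiel.
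\end{abstract}

\section{Introduction}

Uniform convexity, as defined by Clarkson \cite{Cla36} in 1936, is a condition on the balls of a normed space. For many purposes one needs instead a condition on a function, and a 1983 theorem of Z\u alinescu \cite{Zal83} supplies one: on each bounded set, the squared norm satisfies the midpoint convexity inequality with a uniform gain. The size of this gain is well understood. It is governed by the first power of Clarkson's modulus, see the work of Figiel \cite{Fig76} and \cite[Section 1.e]{LinTza79}.

Both conditions make sense in the $W$-hyperbolic spaces of Kohlenbach \cite{Koh05}. The condition on balls, with a modulus $\eta(r,\eps)$ which is monotone in the radius $r$, defines the $UCW$-hyperbolic spaces of Leu\c stean \cite{Leu07,Leu10}. The condition on the squared distance was named property $(G)$ by Pinto and Sipo\c s \cite{PinSip}. In 2025, Sipo\c s \cite{Sip25} proved that the first implies the second: for two points which are at least $\eps$ apart in a ball of radius $r$, the gain is at least
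\begin{equation}\label{old}
\frac{\eps^4}{36864\,r^2}\,\eta^4\left(r,\frac{\eps}{2r}\right).
\end{equation}
This is much less than the linear theory suggests. For example, CAT(0) spaces have the modulus $\eps^2/8$, for which \eqref{old} is a multiple of $\eps^{12}/r^{10}$, while their actual gain is $\eps^2/4$. One may then ask how much must be lost in passing from normed to hyperbolic spaces.

Our main result, Theorem~\ref{main}, is that nothing is lost. \emph{A lower bound on the gain is valid in all $W$-hyperbolic spaces with a given monotone modulus as soon as it is valid in the normed spaces of dimension at most two with that modulus.} The reason is a comparison theorem: a point and a segment of the space may be replaced, without increasing the gain, by a point and a segment of a normed line or plane which is at least as uniformly convex as the space itself.

We complement this by a formula, Theorem~\ref{explicit}, which in particular replaces \eqref{old} by
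\begin{equation}\label{new}
\min\left(\frac{r^2}{10}\,\eta\left(r,\frac{\eps}{2r}\right),\ \frac{\eps^2}{160}\right).
\end{equation}
This is optimal up to the absolute constants, including the one in the argument of $\eta$. Its proof also applies to moduli which are not monotone, and thereby shows that property $(G)$ is equivalent to uniform convexity. Both theorems are proved in Section~\ref{sec:main}, after Section~\ref{sec:prelim} has collected the definitions and described the earlier work in more detail.

The remaining sections contain applications. In Section~\ref{sec:power}, we show that a modulus of power type $p$ implies $p$-uniform convexity, which for normed spaces is a result of Ball, Carlen and Lieb \cite{BCL94}. For $p=2$ the constant is asymptotically sharp, and it follows that a $W$-hyperbolic space with the modulus $\eps^2/8$ is CAT(0). In Section~\ref{sec:trees}, we show that the classical inequalities of Nordlander and Figiel hold in every $UCW$-hyperbolic space which is not an $\R$-tree.

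\section{Preliminaries}\label{sec:prelim}

All the spaces below have at least two points, and normed spaces are real. Completeness is never assumed.

\subsection{Nonlinear spaces}

\begin{definition}[\cite{Koh05}]
A metric space $(X,d)$ together with a map $W:X^2\times[0,1]\to X$ is a {\bf $W$-hyperbolic space} if the following hold for all $x,y,z,w\in X$ and $\lambda,\mu\in[0,1]$:
\begin{enumerate}[(W1)]
\item $d(z,W(x,y,\lambda))\leq(1-\lambda)d(z,x)+\lambda d(z,y)$;
\item $d(W(x,y,\lambda),W(x,y,\mu))=|\lambda-\mu|d(x,y)$;
\item $W(x,y,\lambda)=W(y,x,1-\lambda)$;
\item $d(W(x,z,\lambda),W(y,w,\lambda))\leq(1-\lambda)d(x,y)+\lambda d(z,w)$.
\end{enumerate}
\end{definition}

By $(W1)$, $W(x,y,0)=x$ and $W(x,y,1)=y$. We write $\frac{x+y}2$ for the midpoint $W(x,y,\frac12)$. Convex subsets of normed spaces always carry the map $W(x,y,\lambda)=(1-\lambda)x+\lambda y$. The gain mentioned in the Introduction is
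$$\Delta_a(x,y):=\frac12d^2(x,a)+\frac12d^2(y,a)-d^2\left(\frac{x+y}2,a\right),$$
which is non-negative by $(W1)$. The CAT(0) spaces are the $W$-hyperbolic spaces in which $\Delta_a(x,y)\geq\frac14d^2(x,y)$ for all $a,x,y$ (see \cite[pp.~387--388]{Koh08}).

Call a triple $(a,x,y)$ {\it $(r,\eps)$-admissible} if $d(x,a)\leq r$, $d(y,a)\leq r$ and $d(x,y)\geq\eps$.

\begin{definition}[\cite{Leu07,Leu10}]
A $W$-hyperbolic space is {\bf uniformly convex with modulus} $\eta:(0,\infty)\times(0,2]\to(0,1]$ if, whenever $r>0$ and $\eps\in(0,2]$, each $(r,\eps r)$-admissible triple $(a,x,y)$ satisfies
$$d\left(\frac{x+y}2,a\right)\leq(1-\eta(r,\eps))r.$$
The modulus is {\bf monotone} if it is nonincreasing in $r$. A space which has a monotone modulus is called {\bf $UCW$-hyperbolic}.
\end{definition}

In a uniformly convex space, $W(x,y,\lambda)$ is the only point at distance $\lambda d(x,y)$ from $x$ and $(1-\lambda)d(x,y)$ from $y$ (cf.~\cite{Leu07}). Indeed, the midpoint of two distinct such points would be strictly closer to both $x$ and $y$, against the triangle inequality. So geodesics are unique and, by $(W2)$,
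\begin{equation}\label{cons}
W(W(x,y,s),W(x,y,t),\lambda)=W(x,y,(1-\lambda)s+\lambda t)\qquad(s,t,\lambda\in[0,1]).
\end{equation}

The next proposition says that uniform convexity passes from small balls to large ones. It is a local-to-global argument of the same kind as \cite[Proposition 4.6]{HHP}.

\begin{proposition}\label{scale}
Let $X$ be a uniformly convex $W$-hyperbolic space with modulus $\eta$, and let $0<\rho\leq r$ and $\eps\in(0,2]$. Then each $(r,\eps r)$-admissible triple $(a,x,y)$ satisfies $d\left(\frac{x+y}2,a\right)\leq(1-\eta(\rho,\eps))r$.
\end{proposition}

\begin{proof}
Put $m:=\frac{x+y}2$ and $t:=\rho/r$, and write $z':=W(m,z,t)$ for $z\in X$. By \eqref{cons}, $x'=W(x,y,\frac{1-t}2)$ and $y'=W(x,y,\frac{1+t}2)$, so these points have midpoint $m$ and $d(x',y')=td(x,y)\geq\eps\rho$. By $(W4)$, they are within $tr=\rho$ of $a'$. Hence $td(m,a)=d(m,a')\leq(1-\eta(\rho,\eps))\rho$.
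\end{proof}

For a $W$-hyperbolic space $X$ and $\eps\in(0,2]$, put
$$\delta_X(\eps):=\inf\left\{1-\frac1r\,d\left(\frac{x+y}2,a\right)\ \middle|\ r>0,\ (a,x,y)\text{ is $(r,\eps r)$-admissible}\right\}\in[0,1].$$
When $X$ is a normed space, this is Clarkson's modulus.

\begin{corollary}\label{delta}
If $\eta$ is a monotone modulus for $X$, then $\eta(\rho,\eps)\leq\delta_X(\eps)$ for all $\rho$ and $\eps$. Thus $X$ is $UCW$-hyperbolic iff $\delta_X$ is everywhere positive, and then $\delta_X$ is its largest monotone modulus.
\end{corollary}

\begin{proof}
In the infimum, use Proposition~\ref{scale} for $r\geq\rho$ and monotonicity for $r<\rho$. Conversely, if $\delta_X$ is positive, then it is a modulus which does not depend on $r$.
\end{proof}

\subsection{Metric differentials}

Let $U\subseteq\R^2$ be open and let $X$ be a metric space. A seminorm $N$ on $\R^2$ is the {\it metric differential} of $F:U\to X$ at $p\in U$ if
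\begin{equation}\label{md}
d(F(q),F(q'))=N(q-q')+o(|q-p|+|q'-p|)\qquad\text{as }q,q'\to p.
\end{equation}

\begin{theorem}[{Kirchheim \cite[Theorem 2]{Kir94}}]\label{kirch}
A locally Lipschitz map $F:U\to X$ has a metric differential at almost every point of $U$.
\end{theorem}

The theorem is usually stated for Lipschitz maps on the whole space. The local form follows by composing with the projections onto closed discs contained in $U$.

\begin{definition}
We denote by $\T(X)$ the family of the normed spaces $\R^2/\ker N$, where $N\neq0$ is the pointwise limit of a sequence of metric differentials of locally Lipschitz maps from open subsets of $\R^2$ to $X$.
\end{definition}

Each member of $\T(X)$ has dimension one or two.

\subsection{Moduli for the squared distance}

Since $(r,\eps)$-admissible triples exist only when $\eps\leq2r$, we consider only such pairs $(r,\eps)$.

\begin{definition}[{\cite[Definition 2.6]{PinSip}}]
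A $W$-hyperbolic space has {\bf property $(G)$ with modulus $\psi$}, where $\psi$ is a positive function, if $\Delta_a(x,y)\geq\psi(r,\eps)$ whenever $0<\eps\leq2r$ and $(a,x,y)$ is $(r,\eps)$-admissible.
\end{definition}

In analogy with $\delta_X$, we put, for $\eps\in(0,2]$,
$$\Psi_X(\eps):=\inf\left\{\frac{\Delta_a(x,y)}{r^2}\ \middle|\ r>0,\ (a,x,y)\text{ is $(r,\eps r)$-admissible}\right\}.$$
If $\Psi_X$ is positive, then $r^2\Psi_X(\eps/r)$ is the largest modulus for $(G)$ which is homogeneous of degree two. In a normed space it is, by scaling, the largest modulus of all.

The result which we improve is \cite[Theorem 3.1]{Sip25}: a space with a monotone modulus $\eta$ has property $(G)$, with a modulus which for $\eps\leq2r$ simplifies to \eqref{old}. Other moduli connected with uniform convexity are computed in the sequel \cite{Sip26}. There are also qualitative forerunners in metric geometry. Working with Busemann spaces and with moduli that do not depend on the radius, Foertsch \cite[Proposition 1]{Foe04} derived the uniform convexity of the distance from that of the balls, and Kell \cite[Lemma 4 and Corollary 5]{Kel14} passed from there to the powers of the distance. Those results do not identify the best modulus, to which we now turn.

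\section{Main results}\label{sec:main}

We begin with the comparison theorem. Extracting normed spaces from a space with a convex metric by differentiation or rescaling is a known idea, see Kleiner \cite{Kle99} and Foertsch, Lytchak and Schroeder \cite{FLS07}. What we need here is a single normed space which controls a given triangle with no error term.

\begin{theorem}\label{comp}
Let $X$ be a uniformly convex $W$-hyperbolic space, let $a,x,y\in X$ with $x\neq y$, and let $\lambda\in[0,1]$. Then there are $E\in\T(X)$ and $u,v\in E$ such that $\|u-v\|=d(x,y)$ and
$$\|(1-\tau)u+\tau v\|\leq d(W(x,y,\tau),a)\qquad\text{for all }\tau\in[0,1],$$
with equality for $\tau=\lambda$.
\end{theorem}

\begin{proof}
Put $\gamma(t):=W(x,y,t)$, $f(t):=d(\gamma(t),a)$, $\ell:=d(x,y)$ and $R:=\max f$. Put $c_t:=(1-t,t)\in\R^2$ and define
$$F(sc_t):=W(a,\gamma(t),s)\qquad(s\in(0,1],\ t\in[0,1]).$$
By $(W2)$ and $(W4)$,
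\begin{equation}\label{lip}
d(F(sc_t),F(s'c_t))=|s-s'|f(t),\qquad d(F(sc_t),F(sc_{t'}))\leq s\ell|t-t'|.
\end{equation}
The map $(s,t)\mapsto sc_t$ is a diffeomorphism from $(0,1)^2$ onto an open triangle $U$, so $F$ is locally Lipschitz on $U$. By \eqref{cons}, $F(sq)=W(a,F(q),s)$ for $s\in(0,1]$ and $q$ in the domain of $F$. Hence, by $(W4)$,
\begin{equation}\label{contr}
d(F(sq),F(sq'))\leq s\,d(F(q),F(q')).
\end{equation}

{\bf Step 1.} If $N$ is the metric differential of $F$ at a point $sc_t\in U$, then
\begin{equation}\label{three}
N(c_t)=f(t),\qquad N(c_1-c_0)\leq\ell,\qquad N(c_\tau)\leq f(\tau)\quad\text{for all }\tau\in[0,1].
\end{equation}

The first two relations follow from \eqref{md} and \eqref{lip}. For the third, let $h\in(0,1)$ and put
$$q_h:=(1-h)c_t,\qquad q'_h:=q_h+hc_\tau=c_{(1-h)t+h\tau}.$$
We have $F(q_h)=W(\gamma(t),a,h)$ by $(W3)$, and $F(q'_h)=W(\gamma(t),\gamma(\tau),h)$ by \eqref{cons}. So $(W4)$ gives $d(F(q_h),F(q'_h))\leq hf(\tau)$, and then \eqref{contr} gives
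$$d(F(sq_h),F(sq'_h))\leq shf(\tau).$$
The points $sq_h$ and $sq'_h$ are within $O(h)$ of $sc_t$ and differ by $shc_\tau$. By \eqref{md}, the left-hand side is therefore $shN(c_\tau)+o(h)$. It remains to divide by $sh$ and let $h\to0$.

{\bf Step 2.} For each $n\geq2$, there is a point $s_nc_{t_n}\in U$ at which $F$ has a metric differential $N_n$, such that
$$|t_n-\lambda|\leq\frac1n,\qquad N_n(c_1-c_0)\geq\ell-\frac{2R}n.$$

Choose an interval $[t',t'']\subseteq[0,1]$ of length $1/n$ containing $\lambda$. By Theorem~\ref{kirch} and Fubini's theorem, there is an $s_n\in(1-n^{-2},1)$ such that $F$ has a metric differential at $s_nc_t$ for almost every $t$. The function $k(t):=d(F(s_nc_{t'}),F(s_nc_t))$ is Lipschitz and $k(t')=0$. As $d(F(s_nc_t),\gamma(t))\leq R/n^2$ for all $t$, we have $k(t'')\geq\ell/n-2R/n^2$. Hence $k'\geq\ell-2R/n$ on a subset of $(t',t'')$ of positive measure. Choose $t_n$ in this subset so that $F$ has a metric differential $N_n$ at $s_nc_{t_n}$. Since
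$$|k(t_n+h)-k(t_n)|\leq d(F(s_nc_{t_n+h}),F(s_nc_{t_n}))=s_n|h|N_n(c_1-c_0)+o(h),$$
we get $N_n(c_1-c_0)\geq k'(t_n)$, as required.

{\bf Step 3.} By \eqref{three}, the seminorms $N_n$ are bounded by $R$ on the basis $c_0,c_1$. So a subsequence converges, uniformly on bounded sets, to a seminorm $N$. By the first two steps and the continuity of $f$,
$$N(c_\lambda)=f(\lambda),\qquad N(c_1-c_0)=\ell>0,\qquad N(c_\tau)\leq f(\tau)\quad\text{for all }\tau\in[0,1].$$
We take $E:=\R^2/\ker N$, and we let $u$ and $v$ be the classes of $c_0$ and $c_1$.
\end{proof}

In the other direction, triangles in the members of $\T(X)$ can be approximated, together with their midpoints, by rescaled triangles in $X$. This is where monotonicity enters.

\begin{proposition}\label{approx}
Let $X$ be $UCW$-hyperbolic, and let $Q\subseteq\R^4$ be the closure of the set of all quadruples
$$\frac1h\left(d(x,a),\ d(y,a),\ d(x,y),\ d\left(\frac{x+y}2,a\right)\right)\qquad(h>0,\ a,x,y\in X).$$
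If $E\in\T(X)$ and $u,v\in E$ are distinct, then $\left(\|u\|,\|v\|,\|u-v\|,\left\|\frac{u+v}2\right\|\right)\in Q$.
\end{proposition}

\begin{proof}
Write $E=\R^2/\ker N$ and lift $u,v$ to $\R^2$. Since $Q$ is closed, it is enough to treat the case where $N$ is the metric differential of a map $F$ at a point $p$, with $L:=N(u-v)>0$. For small $h>0$, put
$$a:=F(p),\quad x_h:=F(p+hu),\quad y_h:=F(p+hv),\quad z_h:=F\left(p+h\frac{u+v}2\right),\quad m_h:=\frac{x_h+y_h}2.$$
By \eqref{md}, $h^{-1}(d(x_h,a),d(y_h,a),d(x_h,y_h),d(z_h,a))$ tends to the required quadruple. We thus only need to show that $d(z_h,m_h)=o(h)$.

Let $r_h$ be the largest of the four distances from one of $x_h,y_h$ to one of $z_h,m_h$. Then $r_h/h\to L/2$. If our claim fails, there is a $\xi\in(0,2]$ such that $d(z_h,m_h)\geq\xi r_h$ for arbitrarily small $h$. For these $h$, the midpoint of $z_h$ and $m_h$ is within $(1-\delta_X(\xi))r_h$ of both $x_h$ and $y_h$, so $d(x_h,y_h)\leq2(1-\delta_X(\xi))r_h$. In the limit, $L\leq(1-\delta_X(\xi))L$, which contradicts Corollary~\ref{delta}.
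\end{proof}

We can now identify the optimal modulus, both for an individual space and for the class of all spaces with a given $\eta$.

\begin{theorem}\label{main}
Let $X$ be a $UCW$-hyperbolic space with a monotone modulus $\eta$.
\begin{enumerate}[(i)]
\item For all $\eps\in(0,2]$,
$$\delta_X(\eps)=\inf_{E\in\T(X)}\delta_E(\eps),\qquad\Psi_X(\eps)=\inf_{E\in\T(X)}\Psi_E(\eps).$$
\item Let $\mathcal E_\eta$ be the class of the normed spaces of dimension one or two which admit $\eta$ as a modulus. Then $X$ has property $(G)$ with modulus
$$\psi^*_\eta(r,\eps):=r^2\inf_{E\in\mathcal E_\eta}\Psi_E\left(\frac\eps r\right).$$
Any $\psi$ which is a modulus for $(G)$ in all $W$-hyperbolic spaces admitting $\eta$, or even just in all members of $\mathcal E_\eta$, satisfies $\psi\leq\psi^*_\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $(a,x,y)$ be $(r,\eps r)$-admissible, and apply Theorem~\ref{comp} with $\lambda=\frac12$. The resulting triple $(0,u,v)$ in $E$ is $(r,\eps r)$-admissible, and
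$$\left\|\frac{u+v}2\right\|=d\left(\frac{x+y}2,a\right),\qquad\Delta_0(u,v)\leq\Delta_a(x,y).$$
This proves `$\geq$' in both formulas.

For the converse, let $E\in\T(X)$ and assume first that $\eps<2$. We have to show that, whenever $\|u\|,\|v\|\leq1$ and $\|u-v\|\geq\eps$,
\begin{equation}\label{back}
1-\left\|\frac{u+v}2\right\|\geq\delta_X(\eps),\qquad\Delta_0(u,v)\geq\Psi_X(\eps).
\end{equation}
Let $w$ be a positive multiple of $u-v$ with $\eps/2<\|w\|<1$. For $t\in(0,1)$, the vectors $(1-t)u+tw$ and $(1-t)v-tw$ have norm less than $1$ and are more than $\eps$ apart. By continuity, we may therefore assume that $\|u\|,\|v\|<1$ and $\|u-v\|>\eps$. Proposition~\ref{approx} gives triples in $X$ whose quadruples, divided by suitable $h_n>0$, converge to that of $(0,u,v)$. For large $n$ these triples are $(h_n,\eps h_n)$-admissible, and \eqref{back} follows in the limit.

In particular, $E$ is uniformly convex, since $\delta_E(2)\geq\delta_E(1)>0$. In any uniformly convex space, an $(r,2r)$-admissible triple has $d(x,a)=d(y,a)=r$ and $a=\frac{x+y}2$. So $\delta_X$, $\delta_E$, $\Psi_X$ and $\Psi_E$ all equal $1$ at $\eps=2$.

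(ii) By (i) and Corollary~\ref{delta}, each $E\in\T(X)$ satisfies $\delta_E(\eps)\geq\delta_X(\eps)\geq\eta(r,\eps)$ for all $r$ and $\eps$. Thus $\T(X)\subseteq\mathcal E_\eta$, and (i) gives $r^2\Psi_X(\eps/r)\geq\psi^*_\eta(r,\eps)$. If $\psi$ is a modulus for $(G)$ in every $E\in\mathcal E_\eta$, then, by scaling, $\psi(r,\eps)\leq r^2\Psi_E(\eps/r)$ for every such $E$, that is, $\psi\leq\psi^*_\eta$. Taking for $\psi$ the function \eqref{old}, or the one from Theorem~\ref{explicit} below, we also see that $\psi^*_\eta$ is positive.
\end{proof}

The second main result gives a closed formula. Its proof is elementary and independent of the above. The auxiliary point $z$ in Case II is the one used in \cite{Sip25}. The improvement comes from keeping the factor $\frac12$ provided by $(W4)$, and from applying the resulting estimate to short pieces of the segment.

\begin{theorem}\label{explicit}
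Let $X$ be a uniformly convex $W$-hyperbolic space with a modulus $\eta$, not necessarily monotone, and let $\theta\in[\frac12,1)$. Then $X$ has property $(G)$ with modulus
$$\psi(r,\eps):=\frac1{10}\min\left(r^2\,\eta\left(\frac{\eps^2}{8r},\frac{\theta\eps}r\right),\ \frac{(1-\theta)^2\eps^2}4\right).$$
\end{theorem}

\begin{proof}
Let $(a,x,y)$ be $(r,\eps)$-admissible. Put
$$\tau:=\frac{10\,\psi(r,\eps)}{r^2}\leq1,\qquad b:=\max(d(x,a),d(y,a)),\qquad n:=\left\lfloor\frac rb\right\rfloor,$$
so that $\eps/2\leq b\leq r$ and $r/2\leq nb\leq r$. We first show that
\begin{equation}\label{short}
\Delta_a(p,q)\geq\tau\,d^2\left(\frac{p+q}2,a\right)\qquad\text{if $(a,p,q)$ is $(b,\eps/n)$-admissible.}
\end{equation}
Put $\alpha:=d(p,a)$ and $\beta:=d(q,a)$. By $(W3)$, we may assume that $\alpha\leq\beta$. Put $s:=\beta-\alpha$, $M:=\frac{\alpha+\beta}2$ and $\mu:=d\left(\frac{p+q}2,a\right)$. Then $\mu\leq M\leq b$ and
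$$\Delta_a(p,q)=\frac{s^2}4+M^2-\mu^2.$$

{\bf Case I.} $s\geq(1-\theta)\eps/n$. Then
$$\Delta_a(p,q)\geq\frac{(1-\theta)^2\eps^2}{4n^2}\geq\frac{\tau r^2}{n^2}\geq\tau b^2\geq\tau\mu^2.$$

{\bf Case II.} $s<(1-\theta)\eps/n$. As $p\neq q$, we have $\beta>0$. The point $z:=W(a,q,\alpha/\beta)$ satisfies $d(z,a)=\alpha$ and $d(z,q)=s$, so
$$2\alpha\geq d(p,z)\geq\frac\eps n-s\geq\frac{\theta\eps}n\geq\frac{\theta\eps}r\,b.$$
It follows that $d(p,z)\geq\frac{\theta\eps}r\alpha$ and that $\alpha\geq\frac{\eps^2}{8r}$. Proposition~\ref{scale} now gives $d\left(\frac{p+z}2,a\right)\leq(1-\tau)\alpha$. By $(W4)$, $d\left(\frac{p+z}2,\frac{p+q}2\right)\leq\frac s2$, so $\mu\leq M-\tau\alpha$. Therefore
$$\Delta_a(p,q)\geq\frac{s^2}4+\tau\alpha(\alpha+\beta-\tau\alpha)\geq\tau\left(\frac{s^2}4+\alpha\beta\right)=\tau M^2\geq\tau\mu^2.$$
This proves \eqref{short}.

For the integers $k$ with $|k|\leq n$, put $x_k:=W\left(x,y,\frac12+\frac k{2n}\right)$ and $\phi_k:=d^2(x_k,a)$. If $|k|<n$, then $(a,x_{k-1},x_{k+1})$ is $(b,\eps/n)$-admissible, by $(W1)$ and $(W2)$. By \eqref{cons}, $x_k$ is the midpoint of $x_{k-1}$ and $x_{k+1}$. Likewise, $x_0$ is the midpoint of $x_{-k}$ and $x_k$, so $\phi_{-k}+\phi_k\geq2\phi_0$. Summation by parts and \eqref{short} give
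$$\Delta_a(x,y)=\frac{\phi_{-n}-2\phi_0+\phi_n}2=\sum_{|k|<n}(n-|k|)\frac{\phi_{k-1}-2\phi_k+\phi_{k+1}}2\geq\tau\sum_{|k|<n}(n-|k|)\phi_k\geq\tau n^2\phi_0.$$
Finally, $\phi_0\geq\frac{b^2}2-\Delta_a(x,y)$ and $\tau n^2\leq\frac{\eps^2}{16r^2}\cdot\frac{r^2}{b^2}\leq\frac14$. Hence
$$\frac54\Delta_a(x,y)\geq\frac{\tau n^2b^2}2\geq\frac{\tau r^2}8,$$
that is, $\Delta_a(x,y)\geq\psi(r,\eps)$.
\end{proof}

If $\eta$ is monotone, then taking $\theta=\frac12$ and using $\eps^2/(8r)\leq r$ yields \eqref{new}. This always exceeds \eqref{old}, since the latter is at most $r^2\eta(r,\frac\eps{2r})/2304$ and at most $\eps^2/9216$. Moreover, the new order is the right one in every single space.

\begin{corollary}\label{twosided}
For every $UCW$-hyperbolic space $X$ and every $\eps\in(0,2]$,
$$\min\left(\frac1{10}\,\delta_X\left(\frac\eps2\right),\frac{\eps^2}{160}\right)\leq\Psi_X(\eps)\leq\min\left(2\delta_X(\eps),\frac{\eps^2}4\right).$$
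\end{corollary}

\begin{proof}
The lower bound is \eqref{new} for the modulus $\delta_X$. If $d(x,a),d(y,a)\leq r$ and $\mu:=d\left(\frac{x+y}2,a\right)$, then
\begin{equation}\label{upper}
\Delta_a(x,y)\leq r^2-\mu^2\leq2r^2\left(1-\frac\mu r\right),
\end{equation}
so $\Psi_X\leq2\delta_X$. For the bound $\eps^2/4$, take any $x\neq y$, with $a:=\frac{x+y}2$ and $r:=d(x,y)/\eps$.
\end{proof}

\begin{corollary}
A $W$-hyperbolic space has property $(G)$ iff it is uniformly convex. There are spaces with these properties which are not $UCW$-hyperbolic.
\end{corollary}

\begin{proof}
One implication is Theorem~\ref{explicit}. For the other, \eqref{upper} shows that if $\psi$ is a modulus for $(G)$, then $\min(1,\psi(r,\eps r)/(2r^2))$ is a modulus of uniform convexity.

For the example, consider the $\ell_2$-sum of the planes $(\R^2,\|\cdot\|_n)$, $n\geq2$, which is strictly convex. Let $C$ be its compact convex subset consisting of the sequences $(\xi_n)$ with $\|\xi_n\|_n\leq2^{-n}$ for all $n$. For fixed $r$ and $\eps$, the $(r,\eps r)$-admissible triples of $C$ form a compact set, on which $d\left(\frac{x+y}2,a\right)<r$. So $C$ is uniformly convex. On the other hand, take $r=2^{-n}$, $a=0$ and the two points $r\left((1-2^{-n})^{1/n},\pm\frac12\right)$ of the $n$-th plane. They show that $\delta_C(1)\leq1-(1-2^{-n})^{1/n}$ for all $n$. Hence $\delta_C(1)=0$ and, by Corollary~\ref{delta}, $C$ has no monotone modulus.
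\end{proof}

\section{Moduli of power type}\label{sec:power}

Let $p\geq2$. We call a $W$-hyperbolic space {\it $p$-uniformly convex with constant $k>0$} if, for all $a,x,y$,
$$d^p\left(\frac{x+y}2,a\right)\leq\frac12d^p(x,a)+\frac12d^p(y,a)-k\,d^p(x,y).$$
This is the midpoint form of the notion used by Naor and Silberman \cite{NaoSil11}. It immediately implies that
\begin{equation}\label{easy}
\delta_X(\eps)\geq1-(1-k\eps^p)^{1/p}\geq\frac kp\,\eps^p.
\end{equation}

\subsection{General exponents}

The converse of \eqref{easy} for normed spaces is found in \cite{BCL94}. Since \eqref{new} is linear in $\eta$, it extends to our setting with no loss in the exponent.

\begin{theorem}
Let $p\geq2$ and $c>0$, and let $X$ be a $W$-hyperbolic space with $\delta_X(\eps)\geq c\eps^p$ for all $\eps\in(0,2]$. Then $X$ is $p$-uniformly convex with constant $8^{-p/2}c/5$.
\end{theorem}

\begin{proof}
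Let $a,x,y\in X$ with $\ell:=d(x,y)>0$, and put $r:=\max(d(x,a),d(y,a))$. From $\delta_X(2)\leq1$ we get $c\leq\frac14$, so $cr^2(\ell/2r)^p\leq\ell^2/16$. Thus \eqref{new}, for the modulus $c\eps^p$, gives
$$\Delta_a(x,y)\geq\frac c{10}\,r^2\left(\frac\ell{2r}\right)^p.$$
Put $\mu:=d\left(\frac{x+y}2,a\right)$ and $M:=\left(\frac12d^2(x,a)+\frac12d^2(y,a)\right)^{1/2}$. Then $M\geq\mu$ and $M\geq r/\sqrt2$, so
$$\frac12d^p(x,a)+\frac12d^p(y,a)-\mu^p\geq M^p-\mu^p\geq M^{p-2}\Delta_a(x,y)\geq\frac c5\,8^{-p/2}\ell^p,$$
as claimed.
\end{proof}

\begin{remark}
The rate of metastability for shadow sequences in \cite[Theorem 4.4]{Sip25} iterates a function $\lceil b^2/\psi(b,\eps)\rceil$ times, where $b$ bounds the initial distance to the target set. Its proof works for any modulus $\psi$ for $(G)$. When $\eta(r,\eps)=c\eps^p$, using \eqref{new} in place of \eqref{old} lowers the order of this number from $(b/\eps)^{4p+4}$ to $(b/\eps)^p$.
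\end{remark}

\subsection{The quadratic case}

For $p=2$ the value of the constant matters, since $k=\frac14$ is the CAT(0) condition. Here we need the exactness of Theorem~\ref{main}. For a $W$-hyperbolic space $X$ and for $\kappa\in(0,1]$, put
$$\kappa_X:=\liminf_{\eps\to0}\frac{8\delta_X(\eps)}{\eps^2},\qquad K(\kappa):=\max\left(\frac\kappa{1+\kappa},\kappa^5\right).$$

We start with a linear estimate. Its method, a differential inequality for the unit circle relative to an extremal ellipse, comes from the work of Ivanov, Pallares and Troyanski \cite{IvaTro06,IPT10}. We include a proof in order to have the precise form that we need.

Recall the following facts about a function $g$ of one variable which is {\it semiconvex}, that is, convex after adding a multiple of $t^2$. At almost every point, $g$ has a second-order Taylor expansion, which defines $g'$ and $g''$ there. Its distributional second derivative is the sum of this $g''$ and a non-negative measure. At a maximum point, $g$ is differentiable, with derivative zero.

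\begin{proposition}\label{plane}
Let $\kappa\in(0,1]$ and let $E$ be a normed space of dimension at most two with $\kappa_E\geq\kappa$. Then, for all $u,v\in E$, the function $t\mapsto\|u+tv\|^2-K(\kappa)\|v\|^2t^2$ is convex.
\end{proposition}

\begin{proof}
If $u$ and $v$ are linearly dependent, this follows from $K(\kappa)\leq1$. So let them be independent. Identify $E$ with $\R^2$ so that the Euclidean unit disc is the ellipse of least area containing the unit ball of $E$, and write $|\cdot|$ for the Euclidean norm. Put $e_\varphi:=(\cos\varphi,\sin\varphi)$ and $g(\varphi):=\|e_\varphi\|\geq1$.

By John's theorem \cite{Joh48}, there are angles $\varphi_i$ with $g(\varphi_i)=1$ and weights $c_i>0$ such that $\sum c_i\,e_{\varphi_i}\otimes e_{\varphi_i}$ is the identity. Thus $\sum c_i=2$ and $\sum c_i\cos^2(\varphi-\varphi_i)=1$ for every $\varphi$. As $g$ is $\pi$-periodic, every angle is therefore within $\pi/4$ of an angle at which $g=1$. Also, $g$ is semiconvex, because $g(\varphi+h)+g(\varphi-h)\geq2g(\varphi)\cos h$ by the triangle inequality.

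Fix an angle $\varphi$ at which $g$ has a second-order expansion, and write $g,g',g''$ for the values there. Put $e:=e_\varphi$ and $e^\perp:=e_{\varphi+\pi/2}$. We have
$$\|e+he^\perp\|=\sqrt{1+h^2}\,g(\varphi+\arctan h)=g+g'h+\tfrac12(g+g'')h^2+o(h^2).$$
By homogeneity, for any real $p$ and $q$,
\begin{equation}\label{taylor}
\|e+h(pe+qe^\perp)\|=g+(gp+g'q)h+\tfrac12(g+g'')q^2h^2+o(h^2).
\end{equation}
Put $w:=e^\perp-(g'/g)e$, so that $\|w\|\geq|w|\geq1$. By \eqref{taylor}, $r_h:=\max\|e\pm hw\|=g+\frac12(g+g'')h^2+o(h^2)$. The vectors $e\pm hw$ have midpoint $e$, so $r_h-g\geq r_h\,\delta_E(2h\|w\|/r_h)$ for $h>0$. Dividing by $h^2$ and letting $h\to0$, we obtain
\begin{equation}\label{ode}
g(g+g'')\geq\kappa\|w\|^2\geq\kappa.
\end{equation}

Now write $v=pe+qe^\perp$ and $P:=gp+g'q$, so that $v=Pe/g+qw$. By \eqref{taylor}, for any $\rho>0$, the coefficient of $h^2$ in the expansion of $\|\rho e+hv\|^2$ is
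$$H:=P^2+g(g+g'')q^2\geq P^2+\kappa\|w\|^2q^2.$$
It is enough to prove that $H\geq K(\kappa)\|v\|^2$. Indeed, the polar angle of $u+tv$ is a smooth function of $t$ with nonvanishing derivative. So the convex function $\|u+tv\|^2$ will then have second derivative at least $2K(\kappa)\|v\|^2$ almost everywhere, and hence in the sense of distributions.

One of the two required bounds follows from the Cauchy--Schwarz inequality:
$$\|v\|^2\leq(|P|+|q|\|w\|)^2\leq\left(1+\frac1\kappa\right)H.$$

For the other, put $\sigma:=1-\kappa$, and consider the function $z:=g-1\geq0$ and its maximum $Z$. By \eqref{ode} and $1/g\geq1-z$,
$$z''+2z\geq-\sigma$$
almost everywhere, and hence in the sense of distributions. Choose $\varphi'$ with $z(\varphi')=Z$ and $\varphi''$ with $z(\varphi'')=0$ such that $T:=|\varphi'-\varphi''|\leq\pi/4$. The function $y:=z+\sigma/2$ satisfies $y''+2y\geq0$ and $y'(\varphi')=0$. Since $\sin(\sqrt2s)\geq0$ for $s\in[0,T]$, the variation of constants formula gives
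$$\frac\sigma2=y(\varphi'')\geq y(\varphi')\cos(\sqrt2\,T)\geq\frac25\left(Z+\frac\sigma2\right),$$
where we used that $\cos(\pi\sqrt2/4)>\frac25$. Thus $Z\leq\frac34\sigma$, and consequently $z''\geq-\frac52\sigma$ on $\R$. At our fixed angle $\varphi$, it follows that
$$Z\geq z(\varphi\pm1)\geq z(\varphi)\pm g'-\frac54\sigma,$$
so $|g'|\leq2\sigma$. Hence $|p|\leq|P|+2\sigma|q|$. The matrix $\left(\begin{smallmatrix}1&2\sigma\\0&1\end{smallmatrix}\right)$ has Euclidean operator norm $\sigma+\sqrt{1+\sigma^2}\leq\exp\sigma$, and $\exp\sigma\leq1/\kappa$. Therefore
$$\|v\|^2\leq(1+Z)^2(p^2+q^2)\leq\exp\left(\tfrac72\sigma\right)(P^2+q^2)\leq\kappa^{-4}(P^2+q^2)\leq\kappa^{-5}H,$$
which completes the proof.
\end{proof}

\begin{theorem}\label{quadratic}
Let $\kappa\in(0,1]$ and let $X$ be a $UCW$-hyperbolic space with $\kappa_X\geq\kappa$. Then, for all $a,x,y\in X$ and $\lambda\in[0,1]$,
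$$d^2(W(x,y,\lambda),a)\leq(1-\lambda)d^2(x,a)+\lambda d^2(y,a)-K(\kappa)\lambda(1-\lambda)d^2(x,y).$$
In particular, $X$ has property $(G)$ with modulus $K(\kappa)\eps^2/4$.
\end{theorem}

\begin{proof}
We may assume that $x\neq y$. Take $E$, $u$ and $v$ from Theorem~\ref{comp}. By Theorem~\ref{main}(i), $\kappa_E\geq\kappa$, so Proposition~\ref{plane} gives
$$\|(1-\lambda)u+\lambda v\|^2\leq(1-\lambda)\|u\|^2+\lambda\|v\|^2-K(\kappa)\lambda(1-\lambda)\|u-v\|^2.$$
The left-hand side equals $d^2(W(x,y,\lambda),a)$, while $\|u\|\leq d(x,a)$, $\|v\|\leq d(y,a)$ and $\|u-v\|=d(x,y)$.
\end{proof}

By \eqref{easy}, the inequality of the theorem cannot hold with a constant larger than $\kappa_X$. Since $K(\kappa)/\kappa$ tends to $1$ both as $\kappa\to0$ and as $\kappa\to1$, our constant is asymptotically sharp at both ends of its range. At $\kappa=1$ we obtain the converse of an observation of Leu\c stean \cite{Leu07}.

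\begin{corollary}
For a $W$-hyperbolic space $X$, the following are equivalent:
\begin{enumerate}[(i)]
\item $X$ is a CAT(0) space;
\item $(r,\eps)\mapsto\eps^2/8$ is a modulus of uniform convexity for $X$;
\item $X$ has a monotone modulus $\eta$ such that $\liminf_{\eps\to0}\eta(r,\eps)/\eps^2\geq\frac18$ for some $r>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{easy} with $p=2$ and $k=\frac14$, (i) implies (ii), which trivially implies (iii). If (iii) holds, then $\kappa_X\geq1$ by Corollary~\ref{delta}. As $K(1)=1$, Theorem~\ref{quadratic} gives (i).
\end{proof}

\section{The inequalities of Nordlander and Figiel}\label{sec:trees}

The modulus of a normed space $E$ of dimension at least two obeys two classical restrictions. Nordlander \cite{Nor60} proved that $\delta_E(\eps)\leq1-\sqrt{1-\eps^2/4}$. Figiel \cite{Fig76} proved that there is an absolute constant $C$ such that $\delta_E(\eps)/\eps^2\leq C\delta_E(\xi)/\xi^2$ whenever $0<\eps\leq\xi\leq2$.

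Both fail for the real line, whose modulus is $\eps/2$. Its nonlinear counterparts are the {\it $\R$-trees}, that is, the geodesic spaces in which each side of each geodesic triangle lies in the union of the other two. There are no further exceptions.

\begin{theorem}
Let $X$ be a $UCW$-hyperbolic space which is not an $\R$-tree, and let $0<\eps\leq\xi\leq2$. Then, with the same constant $C$,
$$\delta_X(\eps)\leq1-\sqrt{1-\frac{\eps^2}4},\qquad\frac{\delta_X(\eps)}{\eps^2}\leq C\,\frac{\delta_X(\xi)}{\xi^2},\qquad\frac1{10}\,\delta_X\left(\frac\eps2\right)\leq\Psi_X(\eps)\leq2\delta_X(\eps).$$
\end{theorem}

\begin{proof}
Suppose that all the members of $\T(X)$ are one-dimensional. Let $a,x,y\in X$ with $x\neq y$, let $\lambda\in[0,1]$ and put $z:=W(x,y,\lambda)$. Theorem~\ref{comp} then provides real numbers $u$ and $v$. The number $w:=(1-\lambda)u+\lambda v$ lies between them, so $|u|=|w|+|u-w|$ or $|v|=|w|+|v-w|$. Accordingly,
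$$d(a,x)\geq d(a,z)+d(z,x)\qquad\text{or}\qquad d(a,y)\geq d(a,z)+d(z,y).$$
Since geodesics are unique, $z$ lies on the geodesic from $a$ to $x$ or on the one from $a$ to $y$. Hence $X$ is an $\R$-tree, contrary to the hypothesis.

So $\T(X)$ contains a plane. The modulus of a plane is at most that of a line, so Theorem~\ref{main}(i) shows that $\delta_X$ is the infimum of $\delta_E$ over the two-dimensional $E\in\T(X)$. The inequalities of Nordlander and Figiel are preserved by this infimum. The first of them gives $\delta_X(\eps/2)\leq\eps^2/16$, so the last assertion follows from Corollary~\ref{twosided}.
\end{proof}

We have not determined the best constant in Theorem~\ref{quadratic} for $0<\kappa<1$, nor an exact closed form of $\psi^*_\eta$ for a general $\eta$. By Theorems~\ref{comp} and~\ref{main}, both are now questions about normed planes.

\end{document}
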